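\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{theorem}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A.\arabic{applemma}}
{\theorembodyfont{\rmfamily}
\newtheorem{defin}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
}
\newenvironment{proof}{\textit{Proof.}}{\hfill$\square$}

\begin{document}

\title{Guaranteed surplus shares under the quotient game and balanced contributions properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gon\c{c}alves-Dosantos and Alonso-Meijide (2024), ``New results on egalitarian values for games with a priori unions'', show that exactly one extension of the equal surplus division value satisfies the quotient game and balanced contributions properties. We ask how egalitarian any value with these two properties can be. For efficient values that are individually rational on superadditive games, we study the fraction of a union's gain that each member is sure to receive in superadditive games with $n$ players. Either property alone allows the fraction $1/n$. Together they force it below $13/n^2$. The extension of the equal surplus division value guarantees $(2+o(1))/n^2$, so it is optimal up to a constant factor. If the guarantee is only required when all players form one union, the best fraction is $(1+o(1))\ln n/n^2$, and an explicit linear value attains this rate. The upper bounds assume neither linearity nor continuity.
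\end{abstract}

\section{Introduction}

A rule for sharing the benefits of cooperation can reward productivity, as the Shapley value does (Shapley, 1953), or it can protect every participant. The equal surplus division value (Driessen and Funaki, 1991) gives as much protection as possible: each of the $n$ players receives his individual worth and a fraction $1/n$ of the surplus.

When the players are grouped in a priori unions, the standard extension of the Shapley value is that of Owen (1977). V\'azquez-Brage et al. (1997) single it out by two properties. The quotient game property fixes the total payoff of a union from the game among the unions. Balanced contributions in the unions asks that any two members have the same effect on each other by leaving their union. Alonso-Meijide and Fiestras-Janeiro (2002) use these properties to extend the Banzhaf value.

Alonso-Meijide et al. (2020) give three extensions of the equal surplus division value. Two of them split the gain of each union equally among its members, but each of these two has only one of the above properties. Gon\c{c}alves-Dosantos and Alonso-Meijide (2024) find the only extension with both, called $ESD5^U$, and it does not split gains equally. One may then ask how much protection it keeps, and whether we could keep more by starting from another value for TU-games. Other values with solidarity inside unions have been proposed, for instance by Calvo and Guti\'errez (2013) and Zou et al. (2023). Those papers characterize particular values. We know of no earlier bound on the solidarity that the two properties allow.

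In this paper we consider all efficient values that satisfy both properties and are individually rational on superadditive games. We measure protection by the fraction of a union's gain that each member receives in the worst superadditive game with $n$ players. For $ESD5^U$ this fraction is $(2+o(1))/n^2$. We prove that no value in the class reaches $13/n^2$, and that a bound of the same order holds on convex games. Thus the loss of a factor of order $n$ comes from the two properties themselves, and $ESD5^U$ can only be improved by a constant factor.

We then require the guarantee only when all players belong to one union. Here we determine the optimum with its leading constant: it is $(1+o(1))\ln n/n^2$. This rate is attained by mixing the equal surplus division value with a vanishing amount of the Shapley value, although the Shapley value guarantees nothing by itself.

\section{Preliminaries}

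\subsection{TU-games and values}

A TU-game $(N,v)$ consists of a finite set $N$ of $n$ players and a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. We omit braces around singletons and write $s=|S|$. The game is \emph{superadditive} if $v(S\cup T)\ge v(S)+v(T)$ for all disjoint $S,T$. It is \emph{convex} if $v(S\cup T)+v(S\cap T)\ge v(S)+v(T)$ for all $S,T$. Player $i$ is \emph{null} if $v(S\cup i)=v(S)$ for all $S$. We put $v^0(S)=v(S)-\sum_{j\in S}v(j)$ and call $v^0(N)$ the \emph{surplus}. The game is \emph{zero-normalized} if $v=v^0$.

A value $f$ gives a vector $f(N,v)\in\mathbb{R}^N$ for each TU-game. It is \emph{anonymous} if renaming the players by any bijection does not change their payoffs. The equal surplus division value and the Shapley value are
\[
ESD_i(N,v)=v(i)+\frac{v^0(N)}{n},\qquad
Sh_i(N,v)=\sum_{S\subseteq N\setminus i}\frac{v(S\cup i)-v(S)}{n\binom{n-1}{s}} .
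\]
The weight of $S$ in the last sum is the probability that $S$ is the set of predecessors of $i$ in a uniformly random order.

\subsection{Games with a priori unions}

In a game with a priori unions $(N,v,P)$, we also have a partition $P=\{P_1,\dots,P_m\}$ of $N$. With $M=\{1,\dots,m\}$, the quotient game $(M,v/P)$ is given by $(v/P)(R)=v(\bigcup_{r\in R}P_r)$. The partitions of $N$ and $M$ into singletons are $P^n$ and $P^m$. A \emph{coalitional value} $g$ gives a vector $g(N,v,P)\in\mathbb{R}^N$ for each such game. It \emph{extends} $f$ if $g(N,v,P^n)=f(N,v)$ for all $(N,v)$. We use four properties.

\bigskip\noindent\textbf{Efficiency (EFF).} For every $(N,v,P)$, $\sum_{i\in N}g_i(N,v,P)=v(N)$.

\bigskip\noindent\textbf{Individual Rationality (IR).} If $v$ is superadditive, then $g_i(N,v,P)\ge v(i)$ for every $P$ and $i$.

\bigskip\noindent\textbf{Quotient Game Property (QGP).} For every $(N,v,P)$ and $P_r\in P$,
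\[
\sum_{i\in P_r}g_i(N,v,P)=g_r(M,v/P,P^m).
\]

\noindent\textbf{Balanced Contributions in the Unions (BCU).} For every $(N,v,P)$ and distinct players $i,j$ of one union,
\[
g_i(N,v,P)-g_i(N,v,P_{-j})=g_j(N,v,P)-g_j(N,v,P_{-i}),
\]
where $P_{-l}$ results from $P$ when $l$ leaves his union and stays alone.

\bigskip

A coalitional value with all four properties will be called \emph{admissible}.

A partition has no preferred numbering, so QGP is understood to hold for every numbering of the unions. Applied to $P^n$, it therefore implies that $g$ extends an anonymous value. For an anonymous $f$ and $U\in P$, we write $f_U(v/P)$ for the payoff of the union $U$ in the quotient game.

\subsection{Coalitional values satisfying QGP and BCU}

For $U\in P$ and $\emptyset\ne S\subseteq U$, let $P^S$ be the partition obtained by replacing $U$ with $S$ and the singletons of $U\setminus S$.

\begin{lemma}\label{ext}
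Every anonymous value $f$ has exactly one extension satisfying QGP and BCU. For $i\in U\in P$ it is given by
\begin{equation}\label{formula}
g_i(N,v,P)=Sh_i(U,w),\quad\text{where } w(S)=f_S(v/P^S)\text{ and } w(\emptyset)=0 .
\end{equation}
\end{lemma}

We call $g$ the \emph{balanced extension} of $f$. The lemma is a direct application of Myerson (1980), and we claim no novelty for it. The uniqueness goes back to V\'azquez-Brage et al. (1997). Formula (\ref{formula}) has the form of the externality-free value of Pham Do and Norde (2007) and de Clippel and Serrano (2008), which Huettner (2026, Proposition 11) derives from balanced contributions in the same way.

The Owen value is the balanced extension of $Sh$. Following Theorem 5.7 of Gon\c{c}alves-Dosantos and Alonso-Meijide (2024), we define $ESD5^U$ as the balanced extension of $ESD$.\footnote{For $2\le t\le p_k-1$ and $z=p_k-t$, formula (\ref{formula}) gives the weight $P^{m,p_k,t}=\frac{m+z-1}{m+z}\binom{p_k}{t}^{-1}$ in their notation. This agrees with their Definition 5.5 once the sum in its last weight is read as a product.} All proofs are in the Appendix.

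\section{Guaranteed shares in TU-games with a priori unions}

The \emph{gain} of a player is his payoff minus his individual worth. The gain of a union is the sum of the gains of its members.

\begin{defin}
Let $g$ satisfy EFF and IR, and let $n\ge2$. The \emph{guaranteed share} $\rho_n(g)$ is the largest $\rho\ge0$ such that
\begin{equation}\label{guar}
g_i(N,v,P)-v(i)\ \ge\ \rho\sum_{j\in U}\bigl(g_j(N,v,P)-v(j)\bigr)
\end{equation}
for every superadditive game with $n$ players, every partition $P$, and every $i\in U\in P$. The \emph{guaranteed share in a single union} $\sigma_n(g)$ is defined in the same way, using only $P=\{N\}$.
\end{defin}

Inequality (\ref{guar}) with $\rho=0$ is IR, and clearly $0\le\rho_n(g)\le\sigma_n(g)\le1/n$. For $n\ge 3$ the Owen value has $\sigma_n=0$, since it gives nothing to null players. At the other end are two values of Alonso-Meijide et al. (2020). For $i\in U\in P$ and $p=|U|$, they are
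\begin{align*}
ESD2^U_i(N,v,P)&=v(i)+\frac{v^0(U)}{p}+\frac{v(N)-\sum_{r\in M}v(P_r)}{mp},\\
ESD3^U_i(N,v,P)&=v(i)+\frac{v^0(N)}{mp}.
\end{align*}
Both satisfy EFF and IR and give equal gains inside each union, so both have $\rho_n=1/n$. The first satisfies QGP and the second satisfies BCU (Gon\c{c}alves-Dosantos and Alonso-Meijide, 2024). The extension with both properties guarantees much less.

\begin{theo}\label{esd5}
$ESD5^U$ is admissible and, for all $n\ge3$,
\[
\frac{2}{n(n+3)}\le\rho_n(ESD5^U)\le\sigma_n(ESD5^U)\le\frac{2}{n(n+1)} .
\]
\end{theo}

By Lemma \ref{ext}, we are free to replace $ESD$ with any anonymous value, however irregular, as long as the extension satisfies EFF and IR. Our first main result says that this freedom is worth only a constant factor.

\begin{theo}\label{main}
Every admissible value $g$ satisfies, for all $n\ge2$,
\[
\rho_n(g)\le\frac{6(1+\ln3)}{n^2}<\frac{13}{n^2}.
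\]
\end{theo}

The proof uses a market with one seller, several buyers and some null players. By (\ref{formula}), a null member of a union is paid from two sources. One is what he would get if the union dissolved, which is small when there are many null players. The other is the loss that a group of his partners suffers when he leaves it and becomes one more null player of the quotient game. As the number of null unions varies, these losses form a telescoping sum. Moreover, a group of buyers looks exactly like one buyer in the quotient game, so it has little to lose in total. The union in the proof has about $n/2$ members, so an equal split would give each of them about $2/n$.

These markets are not convex, but restricting attention to convex games does not change the order of the bound.

\begin{theo}\label{convex}
Let $g$ be admissible and $n\ge2$. If (\ref{guar}) holds for every nonnegative convex game with $n$ players, every $P$ and every $i\in U\in P$, then $\rho\le144/n^2$.
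\end{theo}

\begin{remark}\label{sizes}
The values $ESD2^U$ and $ESD3^U$ show that neither BCU nor QGP can be dropped from these theorems. It also matters that the quotient game forgets the sizes of the unions. Suppose that its surplus is instead shared in proportion to these sizes, in the spirit of the size-weighted values of G\'omez-R\'ua and Vidal-Puga (2010). The resulting value satisfies EFF, IR and BCU, and has $\rho_n\ge1/(2n)$.
\end{remark}

\section{The optimal guaranteed share in a single union}

The proof of Theorem \ref{main} varies the number of unions. In this section we require the guarantee only for $P=\{N\}$, where the gain of the union is the surplus $v^0(N)$. The optimum is now larger by a logarithmic factor.

\subsection{A bound for all admissible values}

\begin{theo}\label{single}
There is an absolute constant $C_1$ such that every admissible value $g$ satisfies, for all $n\ge2$,
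\[
\sigma_n(g)\le\frac{\ln n+C_1\sqrt{\ln n}}{n^2}.
\]
\end{theo}

We use the same markets as before. This time the telescoping sum appears after adding over the number of buyers.

\subsection{A value that attains the bound}

Ju et al. (2007) study convex combinations of $Sh$ and $ESD$, which they call consensus values. We let the weight of $Sh$ tend to zero with the number of players.

\begin{defin}
The value $CV^U$ is the balanced extension of
\[
CV(N,v)=\Bigl(1-\frac{1}{2\sqrt n}\Bigr)ESD(N,v)+\frac{1}{2\sqrt n}\,Sh(N,v).
\]
\end{defin}

\begin{theo}\label{cv}
$CV^U$ is linear and admissible. There is an absolute constant $C_2$ such that, for all $n\ge2$,
\[
\sigma_n(CV^U)\ge\frac{\ln n-C_2}{n^2}.
\]
Moreover, $\rho_n(CV^U)\ge(2-o(1))/n^2$.
\end{theo}

The improvement comes from the decrease of the weight. Each player who leaves a union enlarges the quotient game. This lowers the weight of the Shapley value, and with it the reward that the remaining members get for their productivity. Under BCU even a null player is paid for this effect.

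Theorems \ref{single} and \ref{cv} give
\[
\sup_{g\text{ admissible}}\sigma_n(g)=(1+o(1))\frac{\ln n}{n^2}.
\]
Table \ref{tab} collects the results. For arbitrary partitions we have found the order of the optimum, but we have only located its constant between $2$ and $6(1+\ln 3)$.

\begin{table}[h!]
\begin{center}
\begin{tabular}{c|cccc}
 & QGP & BCU & $\rho_n$ & $\sigma_n$\\ \hline
$ESD2^U$ & $\checkmark$ & $-$ & $1/n$ & $1/n$\\
$ESD3^U$ & $-$ & $\checkmark$ & $1/n$ & $1/n$\\
Owen & $\checkmark$ & $\checkmark$ & $0$ & $0$\\
$ESD5^U$ & $\checkmark$ & $\checkmark$ & $(2+o(1))/n^2$ & $(2+o(1))/n^2$\\
$CV^U$ & $\checkmark$ & $\checkmark$ & $\ge(2-o(1))/n^2$ & $(1+o(1))\ln n/n^2$\\
any admissible & $\checkmark$ & $\checkmark$ & $<13/n^2$ & $\le(1+o(1))\ln n/n^2$
\end{tabular}
\end{center}
\caption{Guaranteed shares of values satisfying EFF and IR, for $n\ge 3$}
\label{tab}
\end{table}

\section*{Appendix}

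\noindent Proof of Lemma \ref{ext}.

\medskip

\begin{proof}
We use the following result of Myerson (1980). Let $(U,w)$ be a TU-game, and let numbers $x_i(S)$ be given for all $i\in S\subseteq U$. The equations
\[
\sum_{i\in S}x_i(S)=w(S),\qquad x_i(S)-x_i(S\setminus j)=x_j(S)-x_j(S\setminus i)
\]
hold for all $S$ and all distinct $i,j\in S$ if and only if $x_i(S)=Sh_i(S,w|_S)$ for all $i\in S\subseteq U$.

Fix $(N,v,P)$ and $U\in P$, and put $x_i(S)=g_i(N,v,P^S)$. Since $(P^S)_{-j}=P^{S\setminus j}$, for an extension $g$ of $f$ these equations are QGP and BCU for the union $S$ of $P^S$. Hence the two properties imply (\ref{formula}).

Conversely, (\ref{formula}) defines an extension of $f$. The game that it attaches to the union $S$ of $P^S$ is $w|_S$. Thus $x_i(S)=Sh_i(S,w|_S)$, and the equations for $S=U$ give QGP and BCU.
\end{proof}

\bigskip

The next lemma treats $ESD5^U$ and $CV^U$ together. Let $\varepsilon:[1,\infty)\to[0,1]$ be nonincreasing, and suppose that $h(x)=(1-\varepsilon(x))/x$ is nonincreasing and convex. Put
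\[
c_q=h(q)-h(q+1),\qquad \delta_q=\varepsilon(q)-\varepsilon(q+1).
\]
These numbers are nonnegative, and $c_q$ is nonincreasing in $q$. Let $g^\varepsilon$ be the balanced extension of the value that equals $(1-\varepsilon(q))ESD+\varepsilon(q)Sh$ on games with $q$ players. By (\ref{formula}), $g^\varepsilon$ is linear and efficient, and $g^\varepsilon_i(N,v,P)=v(i)+g^\varepsilon_i(N,v^0,P)$. To study its gains, we may therefore take $v$ zero-normalized.

So let $v$ be superadditive and zero-normalized, and hence nonnegative and monotone. Fix $i\in U\in P$, abbreviate $g^\varepsilon_i=g^\varepsilon_i(N,v,P)$, and put
\[
p=|U|,\quad L=m+p-1\le n,\quad V=v(U),\quad D=v(N)-\sum_{r\in M}v(P_r)\ge0 .
\]
Let $A=V+D$ and $X(S)=Sh_S(v/P^S)$. For $0\le s\le p-1$, let $F(s)$ and $Y(s)$ be the averages of $v(S)$ and of $X(S\cup i)-v(S)$, respectively, over the sets $S\subseteq U\setminus i$ of size $s$. Superadditivity gives $Y(s)\ge0$ and
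\begin{equation}\label{pair}
F(s)+F(p-1-s)\le V .
\end{equation}

\begin{applemma}\label{mix}
With this notation,
\begin{equation}\label{basic}
p\,g^\varepsilon_i\ \ge\ h(L)A+\sum_{s=1}^{p-1}\Bigl[c_{L-s}\bigl(A-F(s)\bigr)+\delta_{L-s}Y(s)\Bigr],
\end{equation}
with equality if $\varepsilon=0$ and $i$ is null. In particular, $g^\varepsilon$ is admissible. If $p\ge2$, then
\begin{equation}\label{basic2}
g^\varepsilon_i\ \ge\ \frac{h(m)}{n}\,D+\frac{2(1-\varepsilon(n/2))}{n(n+3)}\,V .
\end{equation}
\end{applemma}

\begin{proof}
Take $\emptyset\neq S\subseteq U\setminus i$. We first check that $X(S)\le X(S\cup i)$. Order the unions of $P^S$ at random, and let $Q$ be the set of players other than $i$ in the unions that precede $S$. The marginal contribution of $S$ is $v(S\cup Q)-v(Q)$ or $v(S\cup i\cup Q)-v(i\cup Q)$. Both are at most $v(S\cup i\cup Q)-v(Q)$, whose expectation is $X(S\cup i)$.

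Let $q=L-s$. The game $v/P^S$ has $q+1$ players and surplus $A-v(S)$. The game $v/P^{S\cup i}$ has $q$ players and surplus $A-v(S\cup i)$. Since $v(S\cup i)\ge v(S)$,
\begin{align*}
w(S)&=v(S)+h(q+1)\bigl(A-v(S)\bigr)+\varepsilon(q+1)\bigl(X(S)-v(S)\bigr),\\
w(S\cup i)&\ge v(S)+h(q)\bigl(A-v(S)\bigr)+\varepsilon(q)\bigl(X(S\cup i)-v(S)\bigr).
\end{align*}
It follows that
\[
w(S\cup i)-w(S)\ge c_q\bigl(A-v(S)\bigr)+\delta_q\bigl(X(S\cup i)-v(S)\bigr).
\]
Also $w(i)\ge h(L)A$. These bounds on $w$ are equalities if $\varepsilon=0$ and $i$ is null. Substituting in (\ref{formula}) gives (\ref{basic}). All of its terms are nonnegative, which proves IR.

Now let $p\geq 2$ and discard the terms with $Y$. The coefficient of $D$ is $h(L)+\sum_{s=1}^{p-1}c_{L-s}=h(m)$. What remains is $h(L)V+\sum_{s=1}^{p-1}c_{L-s}(V-F(s))$. Pair each index $1\le s\le\lfloor p/2\rfloor-1$ with the larger index $p-1-s$. By (\ref{pair}) and the monotonicity of $c_q$, this pair contributes at least $c_{L-s}V$. Hence
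\[
p\,g_i^\varepsilon\ge h(m)D+h\bigl(L-\lfloor p/2\rfloor+1\bigr)V\ge h(m)D+h(x)V,\qquad x=\frac{2n+3-p}{2}.
\]
Since $p\le n$, we have $x\ge n/2$ and $px\le n(n+3)/2$. This gives (\ref{basic2}).
\end{proof}

\bigskip

\noindent Proof of Theorem \ref{esd5}.

\medskip

\begin{proof}
Apply Lemma \ref{mix} with $\varepsilon=0$ and $h(x)=1/x$. The gain of $U$ is $V+D/m$. If $p\ge2$, then (\ref{basic2}) shows that $i$ receives at least a fraction $2/(n(n+3))$ of it. If $p=1$, he receives all of it.

For the upper bound take $P=\{N\}$, and let $v(S)=1$ if $|S\setminus i|>(n-1)/2$ and $v(S)=0$ otherwise. For $n\ge3$ this game is superadditive and zero-normalized, its surplus is $1$, and $i$ is null. Equality in (\ref{basic}) gives
\[
n\,ESD5_i^U(N,v,P)=\frac1n+\sum_{s=1}^{\lfloor (n-1)/2\rfloor}c_{n-s}=\frac{1}{n-\lfloor (n-1)/2\rfloor}\le\frac{2}{n+1}.
\]
\end{proof}

\bigskip

Theorems \ref{main} and \ref{single} use the following games. A \emph{market} has a seller $z$, a nonempty set $K$ of buyers, and possibly some null players. A coalition is worth $1$ if it contains $z$ and meets $K$, and $0$ otherwise. Markets are superadditive and zero-normalized.

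Let $g$ be admissible. By Lemma \ref{ext}, it is the balanced extension of an anonymous value $f$. This $f$ is efficient, and it is individually rational on superadditive games. In the market with $a\ge1$ buyers and $b\ge0$ null players, let $f$ give $\zeta(a,b)$ to the seller, $\varphi(a,b)$ to each buyer and, if $b\geq1$, $\nu(a,b)$ to each null player. The payoffs are nonnegative and add up to $1$, so
\begin{equation}\label{box}
0\le\zeta(a,b)\le1,\qquad 0\le\varphi(a,b)\le\frac1a,\qquad 0\le\nu(a,b)\le\frac1b .
\end{equation}
A union that contains the seller and a buyer makes the quotient game additive, and it receives exactly $1$. If there is no such union, the quotient game is again a market. In it, the union containing $z$ is the seller, each union meeting $K$ is one buyer, and the other unions are null.

\bigskip

\noindent Proof of Theorem \ref{main}.

\medskip

\begin{proof}
Write $\rho=\rho_n(g)$. For $n<8$ the claim follows from $\rho\le1/n$. For $n\ge8$, choose an integer $t$ with $|3t-(n+1)/2|\le3/2$, and put $p=n+1-3t$ and $k=p-2$. Then $t\ge1$, $k\ge1$ and
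\begin{equation}\label{tp}
3tp\ge\frac{(n+1)^2-9}{4}\ge\frac{n^2}{4}.
\end{equation}

Take a market with $n$ players and $k$ buyers. Let $U=K\cup\{z,i\}$, where $i$ is null. For each $b\in\{t,\dots,3t-1\}$, let $P$ consist of $U$ and of any partition of the other $3t-1$ players, all null, into $b$ unions. The gain of $U$ is $1$, so $g_i(N,v,P)\ge\rho$.

We compute $w(S\cup i)-w(S)$ for $S\subseteq K\cup z$.
\begin{itemize}
\item For $S=\emptyset$ it is $\nu(k,b+1)$.
\item For $S=\{z\}$ it is $\zeta(k,b)-\zeta(k,b+1)$. This is one of $k+1$ sets of size $1$.
\item For $\emptyset\ne S\subseteq K$ it is $\varphi(a,b)-\varphi(a,b+1)$, where $a=k+1-s$. These sets form a fraction $\binom ks/\binom{k+1}{s}=a/(k+1)$ of the sets of size $s$.
\item For all other $S$ it is $1-1=0$.
\end{itemize}
Define
\[
T(b)=\frac{1}{k+1}\Bigl(\zeta(k,b)+\sum_{a=1}^k a\,\varphi(a,b)\Bigr),
\]
which lies in $[0,1]$ by (\ref{box}). Formula (\ref{formula}) gives
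\[
p\rho\le p\,g_i(N,v,P)=\nu(k,b+1)+T(b)-T(b+1).
\]
Adding over $b$, we obtain
\[
2tp\rho\le\sum_{b=t}^{3t-1}\frac1{b+1}+T(t)-T(3t)\le\ln3+1 .
\]
The result follows from (\ref{tp}).
\end{proof}

\bigskip

\noindent Proof of Theorem \ref{convex}.

\medskip

\begin{proof}
We may assume $\rho\ge0$. Any convex game with positive surplus shows that $\rho\le1/n$, so we may also assume $n\ge8$. Put $t=\lfloor n/4\rfloor$, and let $f$ be the value that $g$ extends.

Consider games with a nonempty set $W$ of \emph{active} players, individual worths $x_j\ge0$ for $j\in W$, and
\[
v(S)=\sum_{j\in S\cap W}x_j+\max\{|S\cap W|-1,0\}.
\]
They are nonnegative and convex, their surplus is $|W|-1$, and the players outside $W$ are null. Their quotient games have the same form. In particular, a union of $s\ge1$ active players of worth $0$, with or without null players, becomes one active player of worth $s-1$.

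Let $\xi_1,\dots,\xi_{t-1}$ be independent and uniform on $\{0,\dots,t-1\}$. Consider the game with $b$ null players and $t+a$ active players, of worths $y,\xi_1,\dots,\xi_{t-1},0,\dots,0$. Let $\Psi(y,a,b)\ge0$ be the expected gain under $f$ of the first active player. If $y$ is also drawn uniformly and independently, anonymity gives the first $t$ active players equal expected gains. All gains are nonnegative and add up to the surplus, so
\begin{equation}\label{hide}
\sum_{y=0}^{t-1}\Psi(y,a,b)\le t+a-1 .
\end{equation}

For $1\le k\le t$ and $t\le b\le2t-1$, form the following game with $n$ players. The union $U$ has $k$ active players of worth $0$ and a null player $i$. There are $t-1$ active singleton unions, of worths $\xi_1,\dots,\xi_{t-1}$. The other $n-k-t\ge2t$ players are null and form $b$ unions. The gain of $U$ is at least $v(U)=k-1$, so $g_i\ge(k-1)\rho$. Also $w(i)\le(t+k-2)/(b+1)$, because $w(i)$ is the payoff of one of $b+1$ null players in a game with surplus $t+k-2$. Taking expectations in (\ref{formula}),
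\[
(k^2-1)\rho\le\frac{t+k-2}{t}+\sum_{s=1}^k\bigl[\Psi(s-1,k-s,b)-\Psi(s-1,k-s,b+1)\bigr].
\]
Adding over the $t$ values of $b$ gives
\[
t(k^2-1)\rho\le t+k-2+\sum_{s=1}^k\Psi(s-1,k-s,t).
\]
Now add over $k$. The pairs $(s-1,k-s)$ are distinct elements of $\{0,\dots,t-1\}^2$, so (\ref{hide}) yields
\[
\frac{t^2(t-1)(2t+5)}{6}\,\rho\le2\sum_{a=0}^{t-1}(t+a-1)=3t(t-1).
\]
Thus $\rho\le18/(t(2t+5))$. Finally, $t(2t+5)\ge(n-3)(n+7)/8\ge n^2/8$.
\end{proof}

\bigskip

\noindent Proof of Remark \ref{sizes}.

\medskip

\begin{proof}
For $i\in U\in P$, the value is $g_i(N,v,P)=v(i)+Sh_i(U,w')$, where
\[
w'(S)=v^0(S)+\frac sn\bigl(A-v^0(S)\bigr),\qquad A=v^0(N)-\sum_{P_r\ne U}v^0(P_r).
\]
EFF is immediate. The number $A$ is the same for the union $S$ of $P^S$ as for the union $U$ of $P$, so BCU follows as in Lemma \ref{ext}. If $v$ is superadditive, then $w'(S\cup i)-w'(S)\ge(A-v^0(S))/n$. By (\ref{pair}), the mean of $v^0(S)$ under the Shapley weights is at most $v^0(U)/2\le A/2$. So $i$ gains at least $A/(2n)\ge 0$, while $U$ gains $w'(U)\le A$.
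\end{proof}

\bigskip

\noindent Proof of Theorem \ref{single}.

\medskip

\begin{proof}
Since $\sigma_n(g)\le1/n$, it is enough to treat large $n$. Let $\ell=n-2$, $N=\{z,i\}\cup\{1,\dots,\ell\}$ and $P=\{N\}$. For $1\le k\le\ell$, consider the market with buyers $K=\{1,\dots,k\}$. It has $B=n-1-k$ null players, including $i$. By (\ref{formula}),
\[
\sigma_n(g)\le\sum_{S\subseteq N\setminus i}\frac{w(S\cup i)-w(S)}{n\binom{n-1}{s}},
\]
where $0\le w\le1$. We divide the sum into four parts.

\medskip
\textbf{Case i)} $S$ contains $z$ and meets $K$. These terms are zero.

\medskip
\textbf{Case ii)} $S$ contains $z$ and does not meet $K$. The total weight of these sets is the probability that $z$ comes first and $i$ second among $K\cup\{z,i\}$. They contribute at most $1/((k+1)(k+2))$.

\medskip
\textbf{Case iii)} $S$ has only null players, possibly none. Then $w(S\cup i)=\nu(k,B-s)\le1/(B-s)$, and the contribution is at most
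\[
\sum_{s=0}^{B-1}\frac{\binom{B-1}{s}}{(B-s)\,n\binom{n-1}{s}}
\le\frac1B\sum_{s=0}^{B}\frac{\binom Bs}{n\binom{n-1}{s}}=\frac{1}{B(k+1)} .
\]
Indeed, the second sum is the probability that a given player precedes $n-1-B=k$ other given players.

\medskip
\textbf{Case iv)} $S$ meets $K$ and does not contain $z$. Suppose that $S$ omits $a\le k-1$ buyers and $b$ null players other than $i$. Then
\[
w(S\cup i)-w(S)=\varphi(a+1,b)-\varphi(a+1,b+1).
\]
For $0\le b\le\ell-a$, let $Z_{a,b}$ be the $(a+1)$-th smallest element of a uniformly random subset of $\{0,\dots,\ell\}$ of size $a+b+1$. The total weight of the sets $S$ with given $a$ and $b$ is
\[
\frac{\binom ka\binom{\ell-k}{b}}{n\binom{\ell+1}{a+b+1}}=\frac1n\Pr(Z_{a,b}=k).
\]

\medskip
Fix an integer $1\le t<n/2$, and add the inequalities for $k=t,\dots,n-1-t$. Case ii) contributes at most $1/t$. Case iii) contributes at most $2/t$, since
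\[
\frac{1}{B(k+1)}=\frac1n\Bigl(\frac1B+\frac1{k+1}\Bigr)\le\frac{2}{nt}.
\]
For Case iv), fix $a\in\{0,\dots,n-2-t\}$ and put
\[
\alpha_b=\Pr(Z_{a,b}\le n-1-t),\qquad \beta_b=\Pr(Z_{a,b}<\max\{t,a+1\}),
\]
with $\alpha_{-1}=\beta_{-1}=0$. Let $\gamma_b=\alpha_b-\beta_b\ge0$. Adding an element to a set cannot increase its $(a+1)$-th smallest element, so $\alpha_b$ and $\beta_b$ are nondecreasing in $b$. By summation by parts and (\ref{box}), the terms with this $a$ contribute
\begin{align*}
\frac1n\sum_{b=0}^{\ell-a}\gamma_b\bigl[\varphi(a+1,b)-\varphi(a+1,b+1)\bigr]
&\le\frac1n\sum_{b=0}^{\ell-a}(\gamma_b-\gamma_{b-1})\,\varphi(a+1,b)\\
&\le\frac1n\sum_{b=0}^{\ell-a}\frac{\alpha_b-\alpha_{b-1}}{a+1}\le\frac1{n(a+1)} .
\end{align*}
Adding over $a$, we conclude that
\[
(n-2t)\,\sigma_n(g)\le\frac{1+\ln n}{n}+\frac3t .
\]
For large $n$ we can take $t=\lceil n/\sqrt{\ln n}\rceil$, which gives the stated bound.
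\end{proof}

\bigskip

\noindent Proof of Theorem \ref{cv}.

\medskip

\begin{proof}
We have $CV^U=g^\varepsilon$ with $\varepsilon(x)=\frac12x^{-1/2}$ and $h(x)=x^{-1}-\frac12x^{-3/2}$. For $x\ge1$,
\[
h'(x)=-x^{-2}+\tfrac34x^{-5/2}<0,\qquad h''(x)=2x^{-3}-\tfrac{15}{8}x^{-7/2}>0 .
\]
So Lemma \ref{mix} applies, and $CV^U$ is linear and admissible. Let $v$ be superadditive and zero-normalized.

We first bound $\rho_n$. The Shapley value of $v/P$ gives each union at least its worth, so $X(U)\le V+D$. Also $\varepsilon(m)\le\sqrt m\,h(m)$. The gain of $U$ is therefore
\[
V+h(m)D+\varepsilon(m)\bigl(X(U)-V\bigr)\le V+(1+\sqrt n)\,h(m)D .
\]
Comparing with (\ref{basic2}), we get
\[
\rho_n(CV^U)\ge\min\Bigl\{\frac{2(1-\varepsilon(n/2))}{n(n+3)},\ \frac{1}{n(1+\sqrt n)}\Bigr\}=\frac{2-o(1)}{n^2}.
\]

Now let $P=\{N\}$, so that $L=p=n$. If $v(N)=0$ there is nothing to prove, so by linearity assume $v(N)=1$. Put $\ell=n-1$. For $0\le j\le\ell$ define
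\[
r_j=1-F(\ell-j)\ge0,\qquad R_j=r_0+\dots+r_j .
\]
Let $y_j=Y(\ell-j)\ge0$ for $j<\ell$, and let $y_\ell=0$. Since $r_\ell=1$ and $h(n)\ge c_n$, inequality (\ref{basic}) gives
\begin{equation}\label{start}
n\,g^\varepsilon_i\ge\sum_{j=0}^{\ell}c_{j+1}r_j+\sum_{j=0}^{\ell}\delta_{j+1}y_j .
\end{equation}
We show that the second sum makes up for any shortfall in the first.

We claim that
\begin{equation}\label{key}
y_j\ge r_j-\frac{2R_j}{j+1}\qquad(0\le j\le\ell).
\end{equation}
By (\ref{pair}), $F(t)\le r_t$ for all $t$. Equivalently, $r_t+r_{\ell-t}\ge1$. Hence $2R_\ell\ge\ell+1$, which is (\ref{key}) for $j=\ell$. For $j<\ell$, let $S$ be a uniformly random subset of $N\setminus i$ of size $s=\ell-j$. Let $Q$ be the set of predecessors of $S\cup i$ in a random order of the $j+1$ unions of $P^{S\cup i}$. The size $t$ of $Q$ is uniform on $\{0,\dots,j\}$. Given $t$, the sets $Q$ and $S\cup Q$ are uniformly random subsets of $N\setminus i$ of sizes $t$ and $s+t$. Since $v(S\cup i\cup Q)\ge v(S\cup Q)$,
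\[
y_j\ge\frac1{j+1}\sum_{t=0}^{j}\bigl[F(s+t)-F(s)-F(t)\bigr]\ge\frac1{j+1}\sum_{t=0}^j\bigl[r_j-r_{j-t}-r_t\bigr].
\]
This proves (\ref{key}).

For $1\le j\le\ell$ put $\mu_j=2R_j/(j(j+1))$. Then $\mu_\ell\ge1/\ell$ and, for $j\ge2$,
\[
\mu_j-\mu_{j-1}=\frac{2}{j(j-1)}\Bigl(r_j-\frac{2R_j}{j+1}\Bigr)\le\frac{2y_j}{j(j-1)} .
\]
Consequently,
\begin{equation}\label{mu}
\mu_j\ge\frac1\ell-\sum_{t=j+1}^{\ell}\frac{2y_t}{t(t-1)} .
\end{equation}

Let $\tau_j=\frac12j(j+1)(c_{j+1}-c_{j+2})$ for $j\ge1$. The second difference $c_{j+1}-c_{j+2}$ equals $h''(x)$ for some $x\in(j+1,j+3)$. Thus
\[
0<\tau_j\le\frac1{j+1},\qquad \tau_j=\frac1j+O(j^{-3/2}),
\]
and in particular $\sum_{j=1}^{t-1}\tau_j\le\ln t$. Since $\delta_{t+1}\ge\frac14(t+2)^{-3/2}$, there is an absolute integer $J\ge1$ such that
\begin{equation}\label{J}
\delta_{t+1}\ge\frac{2\ln t}{t(t-1)}\qquad\text{for all }t>J .
\end{equation}
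Suppose that $\ell\ge J$. Summation by parts, followed by (\ref{mu}) and (\ref{J}), gives
\begin{align*}
\sum_{j=0}^{\ell}c_{j+1}r_j&=\sum_{j=0}^{\ell}(c_{j+1}-c_{j+2})R_j+c_{\ell+2}R_\ell\ \ge\ \sum_{j=J}^{\ell}\tau_j\mu_j\\
&\ge\frac1\ell\sum_{j=J}^{\ell}\tau_j-\sum_{t=J+1}^{\ell}\frac{2\ln t}{t(t-1)}\,y_t
\ \ge\ \frac1\ell\sum_{j=J}^{\ell}\tau_j-\sum_{t=0}^{\ell}\delta_{t+1}y_t .
\end{align*}
With (\ref{start}), this yields
\[
g^\varepsilon_i\ge\frac{1}{n(n-1)}\sum_{j=J}^{n-1}\tau_j\ge\frac{\ln n-C_2}{n^2}
\]
for an absolute constant $C_2$. Taking also $C_2\ge\ln J$ covers the cases $n\le J$.
\end{proof}

\section*{References}

\noindent Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2020). On egalitarian values for cooperative games with a priori unions. TOP 28, 672-688.\newline
\noindent Alonso-Meijide JM, Fiestras-Janeiro G (2002). Modification of the Banzhaf value for games with a coalition structure. Annals of Operations Research 109, 213-227.\newline
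\noindent Calvo E, Guti\'errez E (2013). The Shapley-solidarity value for games with a coalition structure. International Game Theory Review 15, 1350002.\newline
\noindent de Clippel G, Serrano R (2008). Marginal contributions and externalities in the value. Econometrica 76, 1413-1436.\newline
\noindent Driessen TSH, Funaki Y (1991). Coincidence of and collinearity between game theoretic solutions. OR Spectrum 13, 15-30.\newline
\noindent G\'omez-R\'ua M, Vidal-Puga J (2010). The axiomatic approach to three values in games with coalition structure. European Journal of Operational Research 207, 795-806.\newline
\noindent Gon\c{c}alves-Dosantos JC, Alonso-Meijide JM (2024). New results on egalitarian values for games with a priori unions. arXiv:2401.17338.\newline
\noindent Huettner F (2026). Balanced contributions in networks and games with externalities. arXiv:2604.13794.\newline
\noindent Ju Y, Borm P, Ruys P (2007). The consensus value: a new solution concept for cooperative games. Social Choice and Welfare 28, 685-703.\newline
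\noindent Myerson RB (1980). Conference structures and fair allocation rules. International Journal of Game Theory 9, 169-182.\newline
\noindent Owen G (1977). Values of games with a priori unions. In: Mathematical Economics and Game Theory (R Henn, O Moeschlin, eds.), Springer, 76-88.\newline
\noindent Pham Do KH, Norde H (2007). The Shapley value for partition function form games. International Game Theory Review 9, 353-360.\newline
\noindent Shapley LS (1953). A value for n-person games. In: Contributions to the Theory of Games II (HW Kuhn, AW Tucker, eds.), Princeton University Press, 307-317.\newline
\noindent V\'azquez-Brage M, van den Nouweland A, Garc\'{\i}a-Jurado I (1997). Owen's coalitional value and aircraft landing fees. Mathematical Social Sciences 34, 273-286.\newline
\noindent Zou R, Li W, Uetz M, Xu G (2023). Two-step Shapley-solidarity value for cooperative games with coalition structure. OR Spectrum 45, 1-25.

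\end{document}
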